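\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asA}{A}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Var{\mathrm{Var}}
\def\df{\mathrm{d}}
\def\ii{\mathrm{i}}
\def\e{\varepsilon}
\def\cT{\mathcal{T}}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}

\title{The effective observation horizon for drift inference in Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic drift is observed in stationary Gaussian noise with mesh $h_n\to0$ up to time $T_n=nh_n\to\infty$. We ask how much additional observation time a finer mesh is worth. The answer is an explicit effective horizon $L_n>T_n$, determined by the logarithmic tail of the noise spectrum. For polynomial and periodic drifts, the Fisher information obeys the Grenander--Rosenblatt formula on a window of length $L_n$, with no restriction linking $h_n$ and $T_n$. The noise is asymptotically predictable inside this window and unpredictable outside it. We have $L_n\sim T_n$ for all sampling schemes exactly when Krein's logarithmic integral converges. For the Gaussian kernel $ae^{-bt^2/2}$, $L_n\sim2(bh_n)^{-1}\arcosh e^{bT_nh_n/2}$. For this kernel we also find the exact asymptotic information for non-polynomial power drifts, which is exponentially large.

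\begin{flushleft}
{\it Keywords:} Gaussian processes, high-frequency data, Fisher information, extrapolation, weighted potential theory\\
{\it MSC2020:} {\bf 62M10}; 60G25, 42C05.
\end{flushleft}
\end{abstract}

\section{Introduction}

A record of a continuous-time process can be enlarged by observing for longer or by observing more often. For diffusion processes, information on the drift comes from the length of the record, and a fine mesh serves only to remove discretization error. This paper examines whether the same is true for stationary Gaussian noise.

We consider the model
\begin{equation}\label{model}
X_t=Z_t+\int_0^t\mu_\xi(s)\,\df s,
\end{equation}
where $Z$ is centered, stationary and Gaussian with covariance kernel $K$. The data are $X_{t_k}$, $t_k=kh_n$, $k=0,\dots,n$, with
\begin{equation}\label{sampling}
h_n\to0,\qquad T_n:=nh_n\to\infty.
\end{equation}
Shimizu~\cite{s26} studied least squares on the increments of $X$. For periodic drifts and for $\mu_\xi(t)=\xi(1+t)^m$, he obtained rates that depend on $T_n$ alone and are the same for the Gaussian and Ornstein--Uhlenbeck (OU) kernels. Those results concern one estimator. We ask the corresponding question about the experiment: \emph{can sampling frequency replace observation time, and at what rate of exchange?}

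Two limiting situations have been studied. At a fixed mesh, the information for polynomial and trigonometric trends is given by the theory of Grenander and Rosenblatt~\cite{gr57}; see Ibragimov and Rozanov~\cite{ir78} for continuous time and Ginovyan~\cite{g26} for a recent account of the constant mean. On a fixed interval, very smooth noise behaves differently. Xu and Stein~\cite{xs17} computed the growth of the relevant quadratic form for constant and linear functions under the Gaussian kernel, and Dette and Zhigljavsky~\cite{dz21} related its divergence to the moment problem. That smooth noise can be extrapolated goes back to Krein~\cite{k45}. For the Gaussian kernel, the variance bound of Karvonen and Oates~\cite[Theorem~3.1]{ko26} reaches distances of order $\sqrt n$, but does not locate the point at which prediction fails.

We give one formula for every scheme \eqref{sampling} and a class of kernels that includes the Mat\'ern, Gaussian and integrable rational quadratic families. Asymptotically, the sample carries the classical information of a longer window with the same center, and this window is exactly the range of extrapolation. Its length is asymptotic to $T_n$ for Mat\'ern noise and to $T_n+c\log(1/h_n)$ for rational quadratic noise. For the Gaussian kernel there is a transition at $T_nh_n\asymp1$. Under the condition $T_nh_n\to0$ used in \cite{s26}, the optimal rate for a periodic drift is $n^{1/4}$, whatever the horizon. Non-polynomial power drifts fall outside this description and are treated separately. Under the Gaussian kernel they can be estimated with exponentially small error, including in the range $m<-1/2$ where the increment estimator is inconsistent.

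Our tools come from weighted polynomial approximation: Mhaskar--Rakhmanov--Saff numbers and discretized potentials \cite{st97}, the representation of equilibrium measures as mixtures of arcsine laws by Buyarov and Rakhmanov~\cite{br99}, and the passage to Paley--Wiener limits used by Levin and Lubinsky~\cite{ll08}. For a constant regressor the information is a reciprocal Christoffel function. The closest analytic results are therefore those for varying weights by Totik~\cite{t00} and in \cite{ll08}, and those for fixed exponential weights in \cite{ll09}. Here the degree and the weight vary independently, only the leading order of the logarithm of the weight is prescribed, and the window may be as short as $\log n$. We give direct proofs whose losses are polynomial in the window length rather than in $n$.

Section~\ref{sec:models} defines the effective horizon. Section~\ref{sec:main} contains the theorems and examples, Section~\ref{sec:conc} discusses their scope, and Section~\ref{sec:proofs} gives the proofs.

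\subsection*{Notation}
\begin{itemize}
\item $x_n\sim y_n$ means $x_n/y_n\to1$, and $x_n\asymp y_n$ means that this ratio is bounded away from $0$ and $\infty$.
\item $c,C$ are positive constants independent of $n$. Inequalities are asserted for all large $n$.
\item $B(\cdot,\cdot)$ is the beta function. We often write $h,T,L$ for $h_n,T_n,L_n$.
\end{itemize}

\section{Models and Assumptions}\label{sec:models}

Let $Z$ be indexed by $\R$, with known kernel $K(t)=\int_\R e^{\ii\lambda t}f(\lambda)\,\df\lambda$.

\begin{asA}\label{a1}
The spectral density $f$ is continuous and strictly positive.
\end{asA}

\begin{asA}\label{a2}
There is a continuous nondecreasing function $v$ on $[0,\infty)$, with $v(0)=0$ and $v(\infty)\in(1,\infty]$, such that
\[
-\log f(\lambda)\sim\int_1^\lambda\frac{v(u)}u\,\df u,\qquad\lambda\to\infty.
\]
\end{asA}

Thus $-\log f$ is asymptotic to a convex function of $\log\lambda$. Polynomial, exponential and arbitrarily fast spectral decay are allowed.

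\paragraph{Fisher information.}
Let $\Sigma_n=(K(t_j-t_k))_{j,k=0}^n$. For a real or complex function $F$, put
\[
I_n(F):=\sum_{j,k=0}^n\overline{F(t_j)}\,(\Sigma_n^{-1})_{jk}\,F(t_k).
\]
If $\mu_\xi$ is linear in $\xi\in\R^p$, then $\xi\mapsto I_n(\int_0^\cdot\mu_\xi)$ is the quadratic form of the Fisher information matrix $\mathcal I_n$. When $\mathcal I_n$ is invertible, the generalized least squares estimator is sufficient and has the exact law $\mathcal N(\xi,\mathcal I_n^{-1})$. It is minimum variance unbiased and minimax for quadratic loss. Hence $I_n$ determines both the optimal rate and the optimal constant.

\paragraph{The effective horizon.}
Put $s(\lambda)=(2/h)\sin(h\lambda/2)$, and define $v_h$ and $N_h$ on $[0,2/h)$ by
\begin{equation}\label{N}
v_h(s(\lambda))=v(\lambda)\frac{\tan(h\lambda/2)}{h\lambda/2}\quad(0\le\lambda<\pi/h),\qquad
N_h(r)=\frac1\pi\int_0^{\pi/2}v_h(r\sin\theta)\,\df\theta.
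\end{equation}
For small $h$, the function $N_h$ is continuous, is strictly increasing where it is positive, and ranges over $[0,\infty)$. For $\tau>0$, let $r_h(\tau)\in(0,2/h)$ solve $N_h(r)=\tau$. The effective horizon and window are
\begin{equation}\label{L}
L_n:=\sum_{k=1}^n\frac2{r_{h_n}(k)},\qquad
W_n:=\Bigl[\frac{T_n-L_n}2,\frac{T_n+L_n}2\Bigr].
\end{equation}
The $k$th observation takes time $h$ and contributes $2/r_h(k)>h$ to $L_n$. In particular, $W_n\supset[0,T_n]$.

\section{Main Results and Examples}\label{sec:main}

\subsection{Main Theorems}

We begin with the information for polynomial and periodic trends and their products.

\begin{thm}\label{thm:info}
Assume A\ref{a1}, A\ref{a2} and \eqref{sampling}. Fix finitely many distinct $\omega_j\in\R$ and an integer $d\ge0$. Then, uniformly over nonzero $F(t)=\sum_jP_j(t)e^{\ii\omega_jt}$ with polynomials $P_j$ of degree at most $d$,
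\[
I_n(F)\sim\sum_j\frac1{2\pi f(\omega_j)}\int_{W_n}|P_j(t)|^2\,\df t.
\]
\end{thm}

The next result explains why unobserved times enter this integral.

\begin{thm}\label{thm:pred}
Assume A\ref{a1}, A\ref{a2} and \eqref{sampling}. For fixed $u\in\R$,
\[
\Var\bigl(Z_{T_n/2+uL_n}\mid Z_{t_0},\dots,Z_{t_n}\bigr)\to
\begin{cases}0,&|u|<1/2,\\K(0),&|u|>1/2.\end{cases}
\]
\end{thm}

We can also characterize the kernels for which a finer mesh gives no first-order gain.

\begin{thm}\label{thm:krein}
Assume A\ref{a1} and A\ref{a2}. If Krein's condition
\begin{equation}\label{krein}
\int_\R\frac{\log f(\lambda)}{1+\lambda^2}\,\df\lambda>-\infty
\end{equation}
holds, then $L_n=T_n+O(1)$ for every scheme \eqref{sampling}. Otherwise $L_n/T_n\to\infty$ for some scheme \eqref{sampling}.
\end{thm}

Finally, consider the power drift $\xi(1+t)^m$, and put $F_m(t)=\int_0^t(1+s)^m\,\df s$. Theorem~\ref{thm:info} covers $m=0,1,2,\dots$. Under the Gaussian kernel, every other exponent has information of a different order.

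\begin{thm}\label{thm:power}
Let $K(t)=ae^{-bt^2/2}$ with $a,b>0$, and let $m\in\R\setminus\{0,1,2,\dots\}$. Assume \eqref{sampling} and $h_n^2\log n\to0$. Put
\[
q=e^{-bh_n^2},\qquad[k]=\frac{1-q^k}{1-q},\qquad D_k=\prod_{j=1}^k(1-q^j).
\]
Then
\begin{equation}\label{power}
I_n(F_m)\sim\frac1{aD_n}\left\{\frac{e^{3b/4}\,h_n^{m+1}\,B(h_n^{-1},[n]+1)}{\Gamma(-m)\,\{\log(h_n[n])\}^{m+2}}\right\}^2,
\end{equation}
and $\log I_n(F_m)\sim-\log D_n$. In particular,
\[
\log I_n(F_m)\sim\begin{cases}n\log\{1/(T_nh_n)\},&T_nh_n\to0,\\ \pi^2/(6bh_n^2),&T_nh_n\to\infty.\end{cases}
\]
\end{thm}

\begin{remark}
The factor $1/\Gamma(-m)$ vanishes exactly at the polynomial exponents. Formula \eqref{power} also shows saturation. If $bT_nh_n-2\log(1/h_n)\to\infty$, then $[\infty]-[n]\to0$ and $D_\infty/D_n\to1$. In this range, and as long as $h_n^2\log n\to0$, the information depends asymptotically on the mesh alone.
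\end{remark}

\subsection{Examples}

\subsubsection{Effective horizons of covariance kernels}

\begin{example}[Mat\'ern and OU kernels]
Here $f(\lambda)\asymp(1+|\lambda|)^{-2\nu-1}$ with $\nu>0$, so we may take $v(\lambda)=(2\nu+1)\min(\lambda,1)$. Theorem~\ref{thm:krein} gives $L_n=T_n+O(1)$.
\end{example}

\begin{example}[Rational quadratic kernel]
Let $K(t)=a(1+t^2/\alpha^2)^{-\gamma}$ with $\alpha>0$ and $\gamma>1/2$. Then A\ref{a1} holds and $-\log f(\lambda)\sim\alpha\lambda$. With $v(\lambda)=\alpha\lambda$, \eqref{N} gives $N_h(r)=\frac{2\alpha}{\pi h}\artanh(hr/2)$. Hence
\[
L_n=h_n\sum_{k=1}^n\coth\frac{\pi kh_n}{2\alpha}=T_n+\frac{2\alpha}\pi\log\frac1{h_n}+O(1).
\]
\end{example}

\begin{example}[Gaussian kernel]
For $K(t)=ae^{-bt^2/2}$, take $v(\lambda)=\lambda^2/b$. Termwise integration of
\[
\frac{x\arcsin x}{\sqrt{1-x^2}}=\sum_{j\ge1}\frac{(2x)^{2j}}{2j\binom{2j}j}
\]
gives $N_h(r)=-(bh^2)^{-1}\log(1-h^2r^2/4)$. Therefore
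\[
L_n=\sum_{k=1}^n\frac{h_n}{\sqrt{1-e^{-bkh_n^2}}}=\frac2{bh_n}\arcosh\bigl(e^{bT_nh_n/2}\bigr)+O(1).
\]
Thus $L_n\sim T_n$ if and only if $T_nh_n\to\infty$, whereas $L_n\sim2\sqrt{n/b}$ if $T_nh_n\to0$.
\end{example}

\subsubsection{Optimal rates for specific drifts}

\begin{example}[Periodic drift]
Let $\mu_\xi(t)=\xi_1\sin\omega t+\xi_2\cos\omega t$ with known $\omega>0$. The integrated drift has frequencies $0,\pm\omega$, and Theorem~\ref{thm:info} gives
\[
\frac{\mathcal I_n}{L_n}\to\frac{\mathrm{Id}_2}{4\pi\omega^2f(\omega)}+\frac{\mathrm{diag}(1,0)}{2\pi\omega^2f(0)}.
\]
If an unknown intercept is added to \eqref{model}, or equivalently if only increments are used, the second term disappears. The optimal covariance is then asymptotic to $4\pi\omega^2f(\omega)L_n^{-1}\mathrm{Id}_2$.

For OU and Gaussian kernels with $T_nh_n\to0$, the increment estimator has the same asymptotic covariance with $T_n$ in place of $L_n$ \cite[Proposition~3.2]{s26}. Its efficiency among procedures based on increments is therefore asymptotic to $T_n/L_n$. This tends to one for OU noise, but is asymptotic to $\frac12\sqrt{bT_nh_n}\to0$ for the Gaussian kernel.
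\end{example}

\begin{example}[Power drift]
For $m=0,1,2,\dots$, Theorem~\ref{thm:info} gives
\[
I_n(F_m)\sim\frac{(L_n+T_n)^{2m+3}+(L_n-T_n)^{2m+3}}{2^{2m+4}\pi f(0)(m+1)^2(2m+3)}.
\]
For the OU kernel $ae^{-b|t|}$ and any real $m$, the Markov property gives
\[
I_n(F_m)=\sum_{k=1}^n\frac{\{F_m(t_k)-e^{-bh}F_m(t_{k-1})\}^2}{a(1-e^{-2bh})}\sim\frac b{2a}\int_0^{T_n}F_m(t)^2\,\df t.
\]
Table~\ref{tab} compares some of the resulting rates.
\end{example}

\begin{table}[htbp]
\centering\small
\caption{Normalizations under \eqref{sampling} and $T_nh_n\to0$.}\label{tab}
\begin{tabular}{llll}
\hline
Drift&Increment estimator \cite{s26}&Optimal, OU&Optimal, Gaussian\\
\hline
Sine/cosine&$T_n^{1/2}$&$T_n^{1/2}$&$n^{1/4}$\\
$m=0,1$&$T_n^{m+1}$&$T_n^{m+3/2}$&$n^{(2m+3)/4}$\\
$0<m<1$&$T_n^{m+1}$&$T_n^{m+3/2}$&$(T_nh_n)^{-n/2+o(n)}$\\
$-1<m<-1/2$&Inconsistent&$T_n^{m+3/2}$&$(T_nh_n)^{-n/2+o(n)}$\\
$m<-1$&Inconsistent&$T_n^{1/2}$&$(T_nh_n)^{-n/2+o(n)}$\\
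\hline
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec:conc}

For polynomial and periodic drifts, the noise spectrum acts in two separate ways. Its values at the drift frequencies give the information per unit time, and its logarithmic tail gives the amount of time that the sample represents. The agreement between the Gaussian and OU rates in \cite{s26} is thus a property of the increment estimator, which the two experiments do not share.

The gain requires a known kernel and observations without measurement error. The matrices $\Sigma_n$ involved are badly conditioned, and we make no claim of numerical stability. In the spirit of \cite{ko26}, the ratio $L_n/T_n$ can also be read as a measure of how much one assumes by choosing a very smooth kernel.

\paragraph{Future work.}
It would be useful to know how small a measurement error must be for the gain to persist, and how much of it survives when the kernel is estimated. Theorem~\ref{thm:power} relies on an exact factorization for the Gaussian kernel; we have not obtained its analogue for other kernels that violate \eqref{krein}.

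\section{Proofs}\label{sec:proofs}

Put $\e=h/2$. Let $\cT_n$ be the space of functions
\[
p(\lambda)=\sum_{k=0}^nc_ke^{\ii\lambda(t_k-T/2)},\qquad c_k\in\mathbb C.
\]
These are the homogeneous polynomials of degree $n$ in $(\cos\e\lambda,\sin\e\lambda)$. Write $\|p\|^2=\int_\R|p|^2f=\E|\sum_kc_kZ_{t_k}|^2$. Then
\begin{equation}\label{dual}
I_n(F)=\max_{p\in\cT_n,\ \|p\|=1}\Bigl|\sum_kc_kF(t_k)\Bigr|^2.
\end{equation}
The first two theorems rest on a growth bound for $\cT_n$ (Lemma~\ref{lem:growth}) and a matching approximation result (Lemma~\ref{lem:approx}), both proved in Section~\ref{sec:aux}.

\subsection{Proof of Theorem~\ref{thm:info}}

Fix polynomials $Q_j$ of degree at most $d$, not all zero, and put
\[
F^{(n)}(t)=L^{-1/2}\sum_jQ_j\Bigl(\frac{t-T/2}L\Bigr)e^{\ii\omega_j(t-T/2)},\qquad
I(\rho)=\sum_j\frac1{2\pi f(\omega_j)}\int_{-\rho/2}^{\rho/2}|Q_j|^2.
\]
It suffices to show $I_n(F^{(n)})\to I(1)$. Indeed, pointwise convergence of Hermitian forms on a finite-dimensional space is uniform on its unit sphere, and the limit is positive definite. For $p_n\in\cT_n$ with coefficients $c_k$, set $g_{n,j}(z)=L^{-1/2}p_n(\omega_j+z/L)$. Then
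\begin{equation}\label{functional}
\sum_kc_kF^{(n)}(t_k)=\sum_j\bigl(Q_j(-\ii\partial_z)g_{n,j}\bigr)(0).
\end{equation}

\noindent\underline{Upper bound.}
Let $p_n$ attain \eqref{dual}. For every $\rho>1$, Lemma~\ref{lem:growth} gives $|g_{n,j}(z)|\le C_\rho e^{\rho|\mathrm{Im}\,z|/2}$ on $|z|\le L$. Every subsequence therefore has a further subsequence along which each $g_{n,j}$ converges locally uniformly to an entire function $g_j$ of exponential type at most $1/2$. Fatou's lemma on disjoint neighborhoods of the $\omega_j$ yields $\sum_jf(\omega_j)\int_\R|g_j|^2\le1$. By the Paley--Wiener theorem,
\begin{equation}\label{pw}
g_j(z)=\int_{-1/2}^{1/2}\psi_j(u)e^{\ii zu}\,\df u
\end{equation}
with $\sum_j2\pi f(\omega_j)\int|\psi_j|^2\le1$. Hence \eqref{functional} tends to $\sum_j\int Q_j\psi_j$, whose squared modulus is at most $I(1)$.

\medskip\noindent\underline{Lower bound.}
Fix $\rho\in(0,1)$, and now define $g_j$ by \eqref{pw} with $\psi_j=\overline{Q_j}\,1_{[-\rho/2,\rho/2]}/\{2\pi f(\omega_j)\}$. Take $M>\max|\omega_j|$ and apply Lemma~\ref{lem:approx} to
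\[
\phi(\lambda)=(M^2-\lambda^2)^8,\qquad G_n(\lambda)=L^{1/2}\sum_j\frac{g_j(L(\lambda-\omega_j))}{\phi(\omega_j)}.
\]
The $L^2$ mass of the $j$th summand concentrates at $\omega_j$. The resulting $p_n$ therefore satisfy
\[
\|p_n\|^2\to\sum_jf(\omega_j)\int_\R|g_j|^2=I(\rho).
\]
Also $g_{n,j}\to g_j$ uniformly on $|z|\le1$, since the other summands vanish there in the limit by the Riemann--Lebesgue lemma. Thus \eqref{functional} tends to $I(\rho)$. By \eqref{dual}, $\liminf I_n(F^{(n)})\ge I(\rho)$. Let $\rho\uparrow1$.\qed

\subsection{Proof of Theorem~\ref{thm:pred}}

The conditional variance is the squared distance from $G_n(\lambda)=e^{\ii uL\lambda}$ to $\cT_n$ in the norm $\|\cdot\|$.

If $|u|<1/2$, apply Lemma~\ref{lem:approx} with $\phi(\lambda)=\{1-(\lambda/M)^{2j}\}^8$. The upper limit of the distance is at most $\|1-\phi1_{[-M,M]}\|$. This tends to zero as $j\to\infty$ and then $M\to\infty$.

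Let $|u|>1/2$ and $\eta>0$. Choose $M$ and a polynomial $\phi$ with $\int_\R|f-\phi1_{[-M,M]}|^2/f\le\eta^2$. For $p\in\cT_n$ with $\|p\|=1$,
\[
\Bigl|\int_\R p(\lambda)e^{-\ii uL\lambda}f(\lambda)\,\df\lambda\Bigr|\le\eta+\Bigl|\int_{-M}^Mp(\lambda)e^{-\ii uL\lambda}\phi(\lambda)\,\df\lambda\Bigr|.
\]
Move the last integral to the semicircle on which $u\,\mathrm{Im}\,\lambda\le0$. By Lemma~\ref{lem:growth} with $1<\rho<2|u|$, the integrand is at most $C|y|^{-1/2}e^{-cL|y|}$, where $y=\mathrm{Im}\,\lambda$. The integral thus tends to zero uniformly in $p$. So the projection of $G_n$ onto $\cT_n$ tends to zero, while $\|G_n\|^2=K(0)$.\qed

\subsection{Proof of Theorem~\ref{thm:krein}}

By Tonelli's theorem, \eqref{krein} is equivalent to $\int_1^\infty v(\lambda)\lambda^{-2}\,\df\lambda<\infty$. Use the notation of Section~\ref{sec:aux} with $\rho=R=1$. By Lemma~\ref{lem:pot}(a), whose proof needs only $h\to0$, we have $L=\ell+O(1)$. Since
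\[
\int_t^{2/h}\frac{\df r}{r^2\sqrt{r^2-t^2}}=\frac{\sqrt{1-\e^2t^2}}{t^2},
\]
formula \eqref{abel} gives
\[
\ell-T=\int_0^n\!\int_{r(\tau)}^{2/h}\frac{2\,\df r}{r^2}\,\df\tau\le2\int_0^{2/h}\frac{N(r)}{r^2}\,\df r
=\frac2\pi\int_0^{\pi/h}w(\lambda)\frac{\e\cot\e\lambda}\lambda\,\df\lambda\le\frac2\pi\int_1^\infty\frac{v(\lambda)}{\lambda^2}\,\df\lambda.
\]
This proves the first assertion.

Suppose that \eqref{krein} fails. Since $w_h\ge w$, we have $N(r)\ge w(r/2)/3$. For fixed $A$, $N(A)$ stays bounded as $h\to0$, so eventually
\[
\ell\ge\int_0^{N(A)}\frac{2\,\df\tau}{r(\tau)}\ge2\int_0^A\frac{N(r)}{r^2}\,\df r\ge\frac23\int_0^A\frac{w(r/2)}{r^2}\,\df r.
\]
Hence $L\to\infty$ along every sequence $h_n\to0$. Consequently the infimum $\gamma_n$ of $L$ over $0<h\le n^{-1/2}$ tends to infinity. The choice $T_n=\min(\gamma_n,n)^{1/2}$ satisfies \eqref{sampling} and gives $L_n/T_n\ge\gamma_n^{1/2}$.\qed

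\subsection{Proof of Theorem~\ref{thm:power}}

We use the following classical fact \cite[Section~1.6]{si05}, which is equivalent to the Cholesky factorization used by Loh and Lam~\cite{lo00} and in \cite{xs17}. The monic orthogonal polynomials for the Toeplitz form $(q^{(j-k)^2/2})$ are the Rogers--Szeg\H o polynomials,
\begin{equation}\label{rec}
\Phi_0=1,\qquad\Phi_{k+1}(z)=(z-\sqrt q)\Phi_k(z)+(1-q^k)\sqrt q\,z\,\Phi_{k-1}(z),
\end{equation}
and their squared norms are $D_k$. Write $\Phi_k(z)=\sum_j\Phi_{k,j}z^j$ and $\Delta_kF=\sum_j\Phi_{k,j}F(t_j)$. Then
\begin{equation}\label{innov}
aI_n(F)=\sum_{k=0}^n\frac{|\Delta_kF|^2}{D_k},\qquad\Delta_ke^{-u\,\cdot}=\Phi_k(e^{-uh}).
\end{equation}

Put $\kappa=1/h$. Since $[n]\asymp\min(n,h^{-2})$, the hypotheses give $\kappa=o([n])$ and $\log n=o([n])$. For each $\eta\in(0,1)$ we have $1\ge B(\kappa,[n]+1)\ge\eta^\kappa(1-\eta)^{[n]}/\kappa$. The right side of \eqref{power} is therefore $e^{o([n])}/D_n$, and terms of order $e^{-c[n]}/D_n$ are negligible. We also note that
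\begin{equation}\label{Dk}
D_n/D_k\le e^{-q([n]-[k])},\qquad k\le n.
\end{equation}

\noindent\underline{Step 1: reduction to small arguments of $\Phi_k$.}
The absolute values of the two coefficients in \eqref{rec} sum to at most $1-q^{k+1/2}z$ if $z\in[0,1]$, and to at most $1-q^{k+1/2}+6/n$ if $|z-1|\le3/n$. Iterating two steps at a time on $\max(|\Phi_k|,|\Phi_{k-1}|)$ gives, on both sets,
\begin{equation}\label{Phibound}
|\Phi_k(z)|\le Ce^{-c|z|[k]},\qquad k\le n.
\end{equation}
With $\delta=1/T$, Euler's integral and analytic continuation in $m$ give
\[
\Gamma(-m)(1+t)^m=\int_\delta^\infty e^{-u(1+t)}u^{-m-1}\,\df u+\sum_{j\ge0}\frac{(-1)^j\delta^{j-m}(1+t)^j}{j!\,(j-m)}.
\]
Integrating in $t$, we obtain
\[
\Gamma(-m)F_m(t)=-\int_\delta^\infty e^{-u(1+t)}u^{-m-2}\,\df u+\sum_{j\ge0}\beta_j\frac{\delta^j(1+t)^j}{j!},\qquad\sup_j|\beta_j|\le n^C.
\]
Cauchy's estimate for $e^u\Phi_k(e^{uh})$ on $|u|=2\delta$, together with \eqref{Phibound}, shows that $|\Delta_k(1+\cdot)^j|/j!\le C(2\delta)^{-j}e^{-c[k]}$.

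Fix a small $y_0\in(0,1/4]$, to be chosen in Step~3. Define $u_0$ by $e^{-u_0h}=\sqrt q\,y_0$, and $H_k$ by $\Phi_k(\sqrt q\,y)=(-\sqrt q)^kH_k(y)$. Applying \eqref{Phibound} also for $\delta\le u\le u_0$ gives
\[
\Gamma(-m)\Delta_kF_m=-(-\sqrt q)^kM_k+O(n^Ce^{-c[k]}),\qquad
M_k:=\int_{u_0}^\infty H_k\Bigl(\frac{e^{-uh}}{\sqrt q}\Bigr)e^{-u}u^{-m-2}\,\df u.
\]
We may assume $2c\le q$. By \eqref{Dk}, $\sum_kn^{2C}e^{-2c[k]}/D_k$ is then negligible. So is the sum of $q^kM_k^2/D_k$ over $[k]<[n]/2$, because $q^{k/2}|M_k|\le C$ by \eqref{Phibound}. By Minkowski's inequality in \eqref{innov}, it remains to evaluate
\begin{equation}\label{remain}
\sum_{k\le n,\ [k]\ge[n]/2}q^kM_k^2/D_k.
\end{equation}

\noindent\underline{Step 2: expansion of $H_k$.}
By \eqref{rec}, $H_{k+1}=(1-y)H_k+(1-q^k)yH_{k-1}$. Write $\varrho_k=H_{k+1}/H_k=1-q^ky+\eta_k$. Then
\[
\eta_0=0,\qquad\eta_k=(1-q^k)\,y\,(q^{k-1}y-\eta_{k-1})/\varrho_{k-1}.
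\]
For $0\le y\le1/4$ and $q\ge1/2$, induction gives $0\le\eta_k\le2(1-q^k)q^{k-1}y^2\le q^ky$. Hence $\eta_k=(1-q^k)q^{k-1}y^2(1+O(y))$. Moreover, uniformly in $x\in[0,1]$,
\[
\log(1-xy)-x\log(1-y)=\sum_{j\ge2}\frac{(x-x^j)y^j}j=\frac{x(1-x)y^2}2(1+O(y)).
\]
Summing $\log\varrho_j$ over $j<k$ yields $H_k(y)=(1-y)^{[k]}e^{R_k(y)}$, where, uniformly in $k$ and $q$,
\begin{equation}\label{Rk}
R_k(y)=\frac{(2+q)(1-q)}{2(1+q)}[k][k-1]\,y^2(1+O(y)).
\end{equation}

\noindent\underline{Step 3: evaluation of $M_k$.}
All limits in this step are uniform over the indices in \eqref{remain}. Let $Y$ have the beta law with parameters $(\kappa,[k]+1)$. Substituting $u=\kappa\log(1/y)+bh/2$ gives
\[
M_k\sim h^{m+1}B(\kappa,[k]+1)\,\E\bigl[e^{R_k(Y)}\{\log(1/Y)\}^{-m-2};\,Y\le y_0\bigr].
\]
The variable $S=h[k]Y$ has $\E S\to1$ and $\E S^{-1}\to1$, so $S\to1$ in probability. Therefore, in probability,
\[
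Y\to0,\qquad R_k(Y)\to\frac{3b}4,\qquad\Theta:=\frac{\log(1/Y)}{\log(h[k])}\to1.
\]
We check uniform integrability on $\{Y\le y_0\}$. There $\max(\Theta,1/\Theta)\le1+|\log S|$, and this bound has bounded moments of all orders. By \eqref{Rk} and $(1-q)[k]\le1$,
\[
|R_k(Y)|\le C_0\min(S^2,y_0\kappa S),
\]
with $C_0$ independent of $y_0$. Since $(1-y)e^y$ decreases, $Y$ is stochastically smaller than a gamma variable with shape $\kappa$ and rate $[k]$. Thus $P(S>x)\le(xe^{1-x})^\kappa\le e^{-\kappa x/2}$ for $x\ge6$. If $C_0y_0\le1/16$, then $\E[e^{4R_k(Y)};Y\le y_0]$ is bounded. It follows that
\begin{equation}\label{Mk}
M_k\sim e^{3b/4}h^{m+1}\{\log(h[n])\}^{-m-2}B(\kappa,[k]+1).
\end{equation}

\noindent\underline{Step 4: summation.}
The weights $\pi_k=D_nq^k/D_k$ satisfy $\sum_{j\le k}\pi_j=D_n/D_k$. They form a probability distribution on $\{0,\dots,n\}$, under which $[n]-[k]$ exceeds $x$ with probability at most $e^{-qx}$, by \eqref{Dk}. Since $0\le-\partial_x\log B(\kappa,x+1)\le\kappa/x$, the indices in \eqref{remain} satisfy
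\[
1\le\frac{B(\kappa,[k]+1)^2}{B(\kappa,[n]+1)^2}\le\exp\Bigl\{\frac{4\kappa}{[n]}([n]-[k])\Bigr\}.
\]
As $\kappa/[n]\to0$, the $\pi$-weighted sum of these ratios tends to one. Together with \eqref{Mk}, this proves \eqref{power}.

Finally, $-\log D_n\ge q[n]$ gives $\log I_n(F_m)\sim-\log D_n$. The two special cases follow from
\[
-\log D_n=-\frac1{bh^2}\int_0^{bTh}\log(1-e^{-x})\,\df x+O(\log n).
\]
This completes the proof.\qed

\subsection{Auxiliary lemmas}\label{sec:aux}

Assume A\ref{a1}, A\ref{a2} and \eqref{sampling}. Given $\rho>0$ and $R\ge1$, choose a continuous nondecreasing $\chi$ that vanishes on $[0,R]$ and equals one on $[2R,\infty)$. Put
\[
w=\rho\chi v,\qquad V(\lambda)=\int_0^{|\lambda|}\frac{w(u)}u\,\df u,
\]
so that $V\sim-\rho\log f$ at infinity. Define $w_h$, $N$ and $r(\tau)$ from $w$ as $v_h$, $N_h$ and $r_h(\tau)$ were defined from $v$. Then $r(\tau)\ge s(R)\ge3R/4$, and
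\begin{equation}\label{abel}
N(r)=\frac1\pi\int_0^r\frac{w_h(t)\,\df t}{\sqrt{r^2-t^2}},\qquad
w_h(t)\frac{\df t}t=w(\lambda)\frac{\df\lambda}\lambda\quad\text{for }t=s(\lambda).
\end{equation}
With $J(z)=z+\sqrt{z^2-1}$ and the branch $|J|\ge1$, set
\[
\ell=\int_0^n\frac{2\,\df\tau}{r(\tau)},\qquad U(z)=\int_0^n\log|J(z/r(\tau))|\,\df\tau.
\]

\begin{lem}\label{lem:pot}
The following statements hold.
\begin{itemize}
\item[(a)] $\min(1,\rho)L-C\le\ell\le\max(1,\rho)L+C$.
\item[(b)] $2U(s(\lambda))\le V(\lambda)$ for $\lambda\in\R$, with equality if $|\lambda|\le\pi/h$ and $|s(\lambda)|\le r(n)$.
\item[(c)] $U(s(\lambda))=(1+o(1))\,\ell\,|\mathrm{Im}\,\lambda|/2$, uniformly for complex $|\lambda|\le R/4$.
\item[(d)] $U(x+\ii\delta)\le U(x)+\ell\sqrt{\delta(1+|x|)}$ for $x\in\R$ and $0<\delta\le1$.
\end{itemize}
\end{lem}

\begin{proof}
(a) First let $\rho=1$. Then $0\le N_h-N\le C$, so $r_h(\tau)\le r(\tau)\le r_h(\tau+C)$. Also $r_h(1)\ge c$, because $v(0+)=0$. Comparing monotone sums and integrals gives $\ell=L+O(1)$. Let $\Lambda(x)=\int_0^x2\,\df\tau/r(\tau)$ in this case. For general $\rho$ we have $\ell=\rho\Lambda(n/\rho)$. This lies between $\Lambda(n)$ and $\rho\Lambda(n)$, since $\Lambda$ is increasing and concave with $\Lambda(0)=0$.

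(b) Let $x=s(\lambda)$ with $0<\lambda\le\pi/h$. By \eqref{abel} and
\[
\int_t^x\frac{\df r}{r\sqrt{(x^2-r^2)(r^2-t^2)}}=\frac\pi{2xt},
\]
we have
\[
U(x)\le\int_0^x\arcosh\frac xr\,\df N(r)=\int_0^x\frac{xN(r)\,\df r}{r\sqrt{x^2-r^2}}=\frac12\int_0^x\frac{w_h(t)}t\,\df t=\frac{V(\lambda)}2.
\]
The first relation is an equality if $x\le r(n)$. Other real $\lambda$ are covered by symmetry, periodicity of $|s|$ and monotonicity of $V$.

(c) The function $U$ vanishes on $[-R/2,R/2]$, and $U(\bar z)=U(z)$. For $z=x+\ii y$ with $|z|\le R/2$ and $y>0$,
\[
\partial_yU(z)=\mathrm{Re}\int_0^n\frac{\df\tau}{\sqrt{r(\tau)^2-z^2}}=\frac\ell2+O\Bigl(\int_0^n\frac{\df\tau}{r(\tau)^3}\Bigr).
\]
For each fixed $A$, the last integral is at most $CN(A)+\ell/A^2$. Since $N(A)$ is bounded and $\ell\to\infty$, it is $o(\ell)$. Finally, $|s(\lambda)|\le R/2$ and $\mathrm{Im}\,s(\lambda)=(1+o(1))\,\mathrm{Im}\,\lambda$ uniformly for $|\lambda|\le R/4$.

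(d) For $z=x+\ii y$ with $y>0$, we have $|z\pm r|=r|z||z^{-1}\pm r^{-1}|\ge ry/|z|$. One of $|z\pm r|$ is at least $r$, so $|z^2-r^2|\ge r^2y/|z|$. Hence $|\nabla U(z)|\le(\ell/2)\sqrt{|z|/y}$. Integrate over $0<y<\delta$.
\end{proof}

\begin{lem}\label{lem:growth}
Fix $M>0$ and $\rho>1$. For all $p\in\cT_n$ and $|\lambda|\le M$, with $y=\mathrm{Im}\,\lambda$,
\[
|p(\lambda)|\le C\|p\|\min(L,|y|^{-1})^{1/2}e^{\rho L|y|/2}.
\]
\end{lem}

\begin{proof}
Use Lemma~\ref{lem:pot} with a parameter $\rho'\in(1,\rho)$ and $R=4(M+1)$. Then $e^{-V}\le Cf$. The even and odd parts of $p$ belong to $\cT_n$ and have norm at most $\|p\|$, so we may assume that $p$ is even or odd. Then $p(\lambda)^2=P(s(\lambda))$ for a polynomial $P$ of degree at most $2n$. Put
\[
G(z)=\frac{P(z)}{J(z/r(n))}\exp\Bigl\{-2\int_0^n\log J(z/r(\tau))\,\df\tau\Bigr\},\qquad z\notin[-r(n),r(n)].
\]
The exponent changes by a multiple of $4\pi\ii n$ around the slit, so $G$ is single-valued and holomorphic. It vanishes at infinity, and $|G|$ extends continuously to the slit. Shrink the contour in Cauchy's formula onto the slit. By Lemma~\ref{lem:pot}(b) and $s'\le1$,
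\[
|G(z)|\le\frac1{\pi|\mathrm{Im}\,z|}\int_{-r(n)}^{r(n)}|P|e^{-2U}\le\frac1{\pi|\mathrm{Im}\,z|}\int_\R|p|^2e^{-V}\le\frac{C\|p\|^2}{|\mathrm{Im}\,z|}.
\]
The factor $J(z/r(n))$ is bounded for $|z|\le R/2$. Parts (a) and (c) now give $|p(\lambda)|\le C\|p\||y|^{-1/2}e^{\rho L|y|/2}$ for $|\lambda|\le M+1$. When $|y|\le1/L$, average this bound over the disc of radius $1/L$ about $\lambda$ and use subharmonicity of $|p|$.
\end{proof}

\begin{lem}\label{lem:sine}
Fix $M>0$ and $\rho\in(0,1)$. There is a function $\Pi_n(\lambda)=A_n\prod_{k=1}^n\sin\e(\lambda-\lambda_k)$, with distinct $\lambda_k\in(-\pi/h,\pi/h]$, such that
\[
\|\Pi_n\|\le CL^4,\qquad|\Pi_n(\lambda)|\ge c\,y^2e^{\rho L|y|/2}\quad(|\lambda|\le M,\ y=\mathrm{Im}\,\lambda).
\]
\end{lem}

\begin{proof}
If $v$ is bounded, then $L\sim T$ by Theorem~\ref{thm:krein}, whose proof used only Lemma~\ref{lem:pot}(a). In this case take $\Pi_n(\lambda)=\cos(T\lambda/2)$, whose modulus is at least $\sinh(T|y|/2)$.

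Let $v$ be unbounded. Use Lemma~\ref{lem:pot} with $\rho'\in(\rho,1)$ and $R=4(M+1)$. Then $e^Vf$ decays faster than any power. Let $\sigma$ be the integral over $\tau\in(0,n)$ of the arcsine laws on $[-r(\tau),r(\tau)]$. It is a symmetric atomless measure of mass $n$ with support $[-r(n),r(n)]$, and $U(z)-\int\log|z-t|\,\sigma(\df t)$ is constant.

Define $s_k=s(\lambda_k)$ by $\sigma((-\infty,s_k])=k-1/2$. Let $P$ be a positive multiple of $\prod_k(z-s_k)$, normalized so that $E=\log|P|-U$ vanishes at $\ii$, and put $\Pi_n=P\circ s$. This has the required product form, because the $\lambda_k$ are symmetric and $\sin^2x-\sin^2x'=\sin(x-x')\sin(x+x')$.

The discrepancy $D(t)=\#\{k:s_k\le t\}-\sigma((-\infty,t])$ has compact support and satisfies $|D|\le1/2$. Thus, for $z=x+\ii y$ with $y>0$,
\[
|\nabla E(z)|=\Bigl|\int\frac{D(t)\,\df t}{(z-t)^2}\Bigr|\le\frac\pi{2y}.
\]
Integrate from $\ii$ up to height $1+|z|$, then horizontally, and then down to $z$. This gives
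\begin{equation}\label{E}
e^{|E(z)|}\le e^2(1+|z|)^4y^{-2}.
\end{equation}
The lower bound follows from \eqref{E}, conjugate symmetry and Lemma~\ref{lem:pot}(a),(c).

For real $x$, put $\delta=L^{-2}(1+|x|)^{-1}$. The zeros of $P$ are real, so \eqref{E} and Lemma~\ref{lem:pot}(d) give
\[
|P(x)|\le|P(x+\ii\delta)|\le CL^4(1+|x|)^6e^{U(x)}.
\]
By Lemma~\ref{lem:pot}(b), $\|\Pi_n\|^2\le CL^8\int_\R(1+|\lambda|)^{12}e^Vf\le CL^8$.
\end{proof}

\begin{lem}\label{lem:approx}
Fix $M>0$, $\rho\in(0,1)$ and a polynomial $\phi$ divisible by $(M^2-\lambda^2)^8$. Let $G_n$ be entire functions with
\[
|G_n(\lambda)|\le CL^{1/2}e^{\rho L|\mathrm{Im}\,\lambda|/2},\qquad\int_{-M}^M|G_n|^2\le C.
\]
Then there are $p_n\in\cT_n$ such that $\|p_n-\phi G_n1_{[-M,M]}\|\to0$ and, for each $\omega\in(-M,M)$,
\[
\sup_{|\lambda-\omega|\le1/L}|p_n(\lambda)-\phi(\lambda)G_n(\lambda)|\to0.
\]
\end{lem}

\begin{proof}
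Take $\Pi_n$ from Lemma~\ref{lem:sine} with a parameter in $(\rho,1)$, and put
\begin{align*}
p_n(\lambda)&=\sum_{|\lambda_k|<M}\frac{(\phi G_n)(\lambda_k)}{\Pi_n'(\lambda_k)}\,\Pi_n(\lambda)\,\e\cot\e(\lambda-\lambda_k),\\
e_n(\lambda)&=\frac{\Pi_n(\lambda)}{2\pi\ii}\oint_{|\zeta|=M}\frac{(\phi G_n)(\zeta)}{\Pi_n(\zeta)}\,\e\cot\e(\lambda-\zeta)\,\df\zeta.
\end{align*}
Each summand of $p_n$ replaces one sine factor of $\Pi_n$ by a cosine, so $p_n\in\cT_n$. Any zeros of $\Pi_n$ at $\pm M$ are cancelled by $\phi$. By the residue theorem, $p_n-e_n=\phi G_n$ on $|\lambda|<M$, and for almost every real $\lambda$,
\begin{equation}\label{res}
p_n(\lambda)-e_n(\lambda)=\sum_{j\in\mathbb Z}(-1)^{nj}\bigl(\phi G_n1_{[-M,M]}\bigr)(\lambda-2\pi j/h).
\end{equation}
On the contour, write $y=\mathrm{Im}\,\zeta$. Then $|\phi(\zeta)|\le C|y|^8$. If $\lambda$ is real or $|\lambda-\omega|\le1/L$, we also have $|\e\cot\e(\lambda-\zeta)|\le C/|y|$. For these $\lambda$,
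\[
|e_n(\lambda)|\le CL^{1/2}|\Pi_n(\lambda)|\oint|y|^5e^{-cL|y|}\,|\df\zeta|\le CL^{-11/2}|\Pi_n(\lambda)|.
\]
Hence $\|e_n\|\le CL^{-3/2}$. Lemma~\ref{lem:growth} gives $|\Pi_n|\le CL^{9/2}$ on $|\lambda-\omega|\le1/L$, so $|e_n|\le C/L$ there.

The terms with $j\ne0$ in \eqref{res} have total squared norm
\[
\int_{-M}^M|\phi G_n|^2\sum_{j\ne0}f(\lambda+2\pi j/h)\,\df\lambda.
\]
This tends to zero, because $v(\infty)>1$ implies $f(\lambda)\le C(1+|\lambda|)^{-1-c}$.
\end{proof}

\end{document}
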